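# The 2/3 Distance Law of Sketched Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketched sparse subspace clustering (Sketch-SSC) replaces each datum by its minimum $\ell_1$-norm code in a random dictionary, and links data whose codes are close. This paper determines what the coding step does to small distances. For a Gaussian sketch of size proportional to the data rank $\rho$, two whitened data at a small angle $\theta$ receive codes at distance proportional to $\theta^{2/3}$, with supports that differ in order $\rho\theta^{2/3}$ atoms. Both quantities are found explicitly, to relative error $\varepsilon$, with failure probability $\rho^C\exp(-c\varepsilon^2\rho\theta^{2/3})$. The law thus holds down to angles of order $(\log\rho/\rho)^{3/2}$, which is shown to be optimal up to the logarithm. At intermediate scales, a typical active coefficient converges to fractional Brownian motion with Hurst index $2/3$.

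## I. Introduction

Random sketches make large datasets tractable, and their use usually rests on the fact that random linear maps preserve distances [1]. The error in that guarantee is relative, so it covers the closest pairs in a dataset as well as the farthest. Nearest-neighbor methods depend on this feature.

Sketched subspace clustering, introduced by Traganitis and Giannakis [2], is one such method. It compresses the data into a small random dictionary, encodes each datum in it, and clusters the nearest-neighbor graph of the codes. With a least-squares regularizer (Sketch-LSR) the encoder is linear. With the $\ell_1$ regularizer of sparse subspace clustering (SSC) [3] it is not, and it is natural to ask how far apart the codes of two nearby data are.

The present paper shows that the $\ell_1$ encoder raises small angles to the power $2/3$. In metric terminology, it embeds a *snowflake* of the sphere. The law comes with explicit constants, relative-error concentration, and a nearly optimal range of validity.

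Section II states the problem and reviews prior work. Section III presents the distance law, Section IV applies it to Sketch-SSC, and Section V concludes. All proofs are in the Appendix.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. For symmetric matrices, $P=(1\pm\varepsilon)Q$ means $(1-\varepsilon)Q\preceq P\preceq(1+\varepsilon)Q$, and $P=(1+O(\varepsilon))Q$ is read likewise. Further, $\operatorname{clip}z:=\max(-1,\min(z,1))$, $\operatorname{soft}z:=z-\operatorname{clip}z$, and
$$\Omega(w):=\begin{bmatrix}1&\cos w\\ \cos w&1\end{bmatrix}.$$

## II. Preliminaries

### A. Problem statement

Let $X=[x_1,\dots,x_N]$ have rank $\rho\ge2$ and nonzero columns. Let $R$ be $N\times n$ with i.i.d. $\mathcal N(0,1/n)$ entries. Throughout, $\delta:=\rho/n$ lies in $[\delta_0,1-\delta_0]$, and constants may depend on the fixed number $\delta_0>0$. As in the distance analysis of [2, Prop. 3], codes fit the data exactly:
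$$a_i:=\arg\min\{\|a\|_1: XRa=x_i\}.\tag{1}$$

Let the columns of the $N\times\rho$ matrix $V$ be an orthonormal basis of the row space of $X$. Its rows $v_i^\top$ are the *whitened data*. The matrix $G:=\sqrt n\,V^\top R$ is $\rho\times n$ standard Gaussian, and the constraint in (1) reads $Ga=\sqrt n\,v_i$. Hence
$$a_i=\sqrt n\,a(v_i),\qquad a(v):=\arg\min\{\|a\|_1:Ga=v\}.\tag{2}$$
The corresponding Sketch-LSR code is $\sqrt n\,G^\dagger v_i$. With high probability it preserves all distances $\|v_i-v_j\|$ up to constant factors. The goal is to describe $\|a_i-a_j\|$.

Almost surely, $a(\cdot)$ is uniquely defined, continuous, piecewise linear, odd, and positively homogeneous. For a fixed unit vector $y$, the support $\mathcal S(y)$ of $a(y)$ almost surely has $\rho$ elements. There is then a unique dual vector $u(y)$ such that $s=G^\top u(y)$ equals $\operatorname{sign}a(y)$ on $\mathcal S(y)$ and lies in $(-1,1)$ elsewhere. Conversely, these conditions certify that a feasible vector is optimal.

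### B. Prior work

Proposition 3 of [2] asserts that sketched codes inherit the distances of their unsketched counterparts. Its proof uses $\|V^\top w\|=\|w\|$, which requires $w$ to lie in the row space of $X$, and for SSC the assertion fails. If $X=[I,I]$, duplicate columns have equal sketched codes but SSC codes at distance $\sqrt2$. A different description is therefore needed.

A single $\ell_1$ code in a Gaussian dictionary is well understood. Its description as a soft-thresholded Gaussian vector comes from approximate message passing [4], and was established for exact interpolation by Li and Wei [5].

The closest work on several codes is by Celentano and Montanari [6], who characterize two Lasso or ridge estimators sharing a design through a conditional Gordon inequality. Matrix-valued problems are treated by the min-max theorem of Ghane, Malik and Hassibi [7], and by the Kac–Rice analysis of Asgari, Montanari and Saeed [8]. The use of Kac–Rice to locate a convex minimizer follows [8]. At a fixed angle, the formulas below have the state-evolution form that these methods produce. Their errors are additive, however, on the scale of the whole code. The contribution here is relative accuracy at vanishing angles, down to codes that differ in only $O(\log\rho)$ atoms.

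Luther and Seung [9] observed that sparse codes in learned dictionaries are sensitive to small distortions, which harms nearest-neighbor classification. They explained this through the local Jacobian. The cubic balance behind the exponent $2/3$ resembles the exponent $3$ found by Aldous and Percus [10] for near-optimal matchings and tours.

## III. The Distance Law

### A. The profile

Choose $\tau$ so that $z\sim\mathcal N(0,\tau^2)$ has $\Pr(|z|>1)=\delta$. Put $\kappa:=(\mathbb E|\operatorname{soft}z|/\delta)^{1/2}$ and $\Lambda:=\tau^2/\kappa^2$. For $(z,z')\sim\mathcal N(0,\tau^2\Omega(w))$, define
$$p(w):=\Pr\big(|z'|<1\ \big|\ |z|>1\big),\qquad F(w):=\Lambda\int_0^wp(t)\sin t\,dt.\tag{3}$$
By Lemma 2, $F$ increases from $0$ to $2$ on $[0,\pi]$. Define $\omega=\omega(\theta)$ by $F(\omega)=1-\cos\theta$. As $\theta\to0$,
$$\omega(\theta)\sim\gamma\,\theta^{2/3},\qquad\gamma:=\Big(\frac{3\pi\delta\,e^{1/(2\tau^2)}}{2\Lambda}\Big)^{1/3}.\tag{4}$$

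### B. Pairs of codes

**Theorem 1.** *Let $y,y'$ be fixed unit vectors at angle $\theta\in(0,\pi/2]$, and let $\varepsilon\in(0,1/2)$. With probability at least $1-\rho^C\exp(-c\varepsilon^2\rho\theta^{2/3})$,*
$$\rho\,[a(y),a(y')]^\top[a(y),a(y')]=(1\pm\varepsilon)\big(\Lambda\Omega(\omega)-\Omega(\theta)\big),\tag{5a}$$
$$[u(y),u(y')]^\top[u(y),u(y')]=(1\pm\varepsilon)\,\tau^2\Omega(\omega),\tag{5b}$$
$$|\mathcal S(y)\setminus\mathcal S(y')|=(1\pm\varepsilon)\,\rho\,p(\omega).\tag{5c}$$

Since (5a) holds in the semidefinite order, it gives $\rho\|a(y)-a(y')\|^2=(1\pm\varepsilon)d(\theta)^2$, where
$$d(\theta)^2:=2\Lambda(1-\cos\omega)-2(1-\cos\theta),\qquad d(\theta)\sim\gamma\sqrt\Lambda\,\theta^{2/3}.\tag{6}$$
For example, $n=2\rho$ gives $d(\theta)\approx1.67\,\theta^{2/3}$ and $p(\omega)\approx0.54\,\theta^{2/3}$ at small angles.

**Remark 1.** Informally, the exponent comes from the identity $\langle a-a',s-s'\rangle=\langle y-y',u-u'\rangle$. If the code moves by a relative amount $\omega$, a fraction of order $\omega$ of the atoms enters or leaves the support. Only those atoms contribute to the left side, each by about $\omega^2/\rho$. The right side has order $\theta^2$, so $\omega^3\asymp\theta^2$.

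Theorem 1 is informative once $\theta\ge(C\log\rho/(\varepsilon^2\rho))^{3/2}$. The next result shows that the power of $\rho$ cannot be improved.

**Proposition 1.** *For $\rho\ge C$ and all $v,v'$, it holds that $\mathbb E\|a(v)-a(v')\|^2\le C\|v-v'\|^2$.*

Thus $\rho\,\mathbb E\|a(y)-a(y')\|^2\le C\rho\theta^2$, which is $o(d(\theta)^2)$ when $\theta=o(\rho^{-3/2})$. In that range (5a) fails with probability tending to one.

### C. Several codes

**Theorem 2.** *Let $\rho\to\infty$ and $\theta\to0$ with $\rho\theta^{2/3}/\log\rho\to\infty$. Fix $m$, let the deterministic $\rho\times(1+m)$ matrix $[y,E]$ have orthonormal columns, and draw $j$ uniformly from $\mathcal S(y)$. Then the finite-dimensional distributions of*
$$\mathcal X_\rho(t):=\frac{\rho\,[a(y+\theta Et)-a(y)]_j}{\gamma\sqrt\Lambda\,\theta^{2/3}},\qquad t\in\mathbb R^m,$$
*converge to those of fractional Brownian motion with Hurst index $2/3$. This is the centered Gaussian field with $\mathcal X(0)=0$ and $\mathbb E(\mathcal X(t)-\mathcal X(t'))^2=\|t-t'\|^{4/3}$.*

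## IV. Performance Analysis

Let $\theta_{ij}$ be the angle between $v_i$ and $v_j$. The following is the counterpart of the Johnson–Lindenstrauss lemma for Sketch-SSC. It needs no model for the data.

**Corollary 1.** *Let $\varepsilon\in(0,1/2)$. With probability at least $1-1/N$, every pair with $\min(\theta_{ij},\pi-\theta_{ij})\ge(C\log N/(\varepsilon^2\rho))^{3/2}$ satisfies*
$$\|a_i-a_j\|^2=\frac{1\pm\varepsilon}{\delta}\Big[(\Lambda-1)\big(\|v_i\|-\|v_j\|\big)^2+\|v_i\|\|v_j\|\,d(\theta_{ij})^2\Big].\tag{7}$$

**Remark 2.** Whitened data of equal length are pulled apart by a factor of order $\theta_{ij}^{-1/3}$. This factor is bounded for orthogonal pairs, and reaches order $\sqrt{\rho/\log N}$ at the smallest admissible angles. By Proposition 1, its root mean square never exceeds $C\sqrt\rho$.

**Remark 3.** Length enters (7) linearly, but direction does not. Let $v_2$ be $v_1$ rotated by a small admissible angle $\theta$, and let $v_3=(1+c\theta^{2/3})v_1$. Then $v_3$ is farther from $v_1$ than $v_2$ is, by a factor of order $\theta^{-1/3}$. Sketch-SSC nevertheless ranks $v_3$ as the nearer neighbor, whereas Sketch-LSR keeps the original order.

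## V. Conclusions and Future Work

The exact-fit $\ell_1$ encoder of Sketch-SSC obeys a $2/3$ power law, from constant angles down to $\rho^{-3/2}$ up to a logarithm. The analysis covers Gaussian sketches with $\rho/n$ bounded away from $0$ and $1$. It describes the distances from which the graph is built, and makes no claim about clustering accuracy. Inexact fitting, non-Gaussian sketches, and the limit at $\theta\asymp\rho^{-3/2}$ are left for future work.

## Appendix: Technical Proofs

Assume $\rho\ge C$, since otherwise the bound in Theorem 1 is vacuous. Two standard results are used. First [11, Thm. II.13], with probability at least $1-2e^{-c\rho}$,
$$c\sqrt\rho\le\sigma_{\min}(G)\le\|G\|\le C\sqrt\rho.\tag{8}$$

The second is the Kac–Rice formula [12, Thms. 6.2, 6.4]. Let $\Phi$ be a $C^1$ Gaussian field from an open subset of $\mathbb R^k$ to $\mathbb R^k$, nondegenerate at every point and almost surely without singular zeros. For Borel $\chi\ge0$,
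$$\mathbb E\sum_{\Phi(t)=0}\chi(t)=\int\chi(t)\,\mathbb E\big[|\det\Phi'(t)|\ \big|\ \Phi(t)=0\big]\,p_{\Phi(t)}(0)\,dt,$$
where $p_{\Phi(t)}$ is the density of $\Phi(t)$. A bounded continuous function of a jointly Gaussian matrix may be inserted in both expectations.

### A. Supporting Lemmata

**Lemma 1.** *Let $g=(g_1,g_2)$ be standard normal, $z_1=\sigma g_1$ with $\sigma\asymp1$, and $z_2=z_1+\mu g_1+\nu g_2$ with $\eta:=\sqrt{\mu^2+\nu^2}\le C$. For any constant $C_0$ and all integers $q\ge0$,*
$$\mathbb E\big[(1+\|g\|)^{2q}\,\mathbf 1\{\,||z_1|-1|\le C_0\eta\|g\|\,\}\big]\le C^{q+1}q!\,\eta.\tag{9}$$
*If $\nu\ge c\eta$, then $\Pr(|z_1|<1<|z_2|)\asymp\eta$.*

*Proof.* The bound is immediate if $\eta\ge c$. For small $\eta$, the event in (9) forces $1+\|g\|\le C(1+|g_2|)$. Given $g_2$, it therefore has probability at most $C\eta(1+|g_2|)$. This proves (9) and the last upper bound. For the lower bound, use the event $\{1-c\eta<z_1<1,\ g_2>C\}$. ∎

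**Lemma 2.** *For the pair in (3),*
$$\mathbb E[\operatorname{soft}z\,(\operatorname{clip}z-\operatorname{clip}z')]=\delta\kappa^2F(w).\tag{10}$$
*Also $F(\pi-w)=2-F(w)$. On $(0,\pi-c]$ one has $p(w)\asymp w$, $F(w)\asymp w^3$ and $F'(w)\asymp w^2$. Relation (4) holds, and*
$$\Lambda\Omega(\omega)-\Omega(\theta)\succeq\delta\Lambda\,\Omega(\omega).\tag{11}$$
*Finally, $\ell(\theta):=2\tau\sin(\omega(\theta)/2)$ satisfies $\ell(\theta)\asymp\theta^{2/3}$ for $\theta\le\pi/2$, and $\ell(2\theta)\ge(1+c)\ell(\theta)$ for $\theta\le\pi/4$.*

*Proof.* By Gaussian integration by parts, the derivative of $\mathbb E[\operatorname{soft}z\operatorname{clip}z']$ with respect to $\cos w$ is $\tau^2\delta p(w)$. This gives (10). Independence gives $F(\pi/2)=1$, and $p(\pi-w)=p(w)$ gives the symmetry. The orders of magnitude follow from Lemma 1.

Write $z'=z\cos w+\tau g\sin w$. As $w\to0$, each threshold $\pm1$ contributes to $\delta p(w)$, asymptotically, the density of $z$ at $1$ times $\tau w\,\mathbb E\max(g,0)$. Hence $\delta p(w)\sim we^{-1/(2\tau^2)}/\pi$, uniformly in $\delta$, which yields (4).

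The linear projection of $\operatorname{soft}z$ onto the span of $(z,z')$ is $\delta z$. Together with (10), this shows that $(\operatorname{soft}z,\operatorname{soft}z')$ has covariance $\delta\kappa^2(\Lambda\Omega(\omega)-\Omega(\theta))$ when $w=\omega$. That matrix dominates the covariance of $(\delta z,\delta z')$, which is (11). The claims on $\ell$ follow from $\omega\asymp\theta^{2/3}$ and $\omega'(\theta)=\sin\theta/F'(\omega)\asymp\omega/\theta$. ∎

Now fix $r$, on which constants may depend, and let $Y=[y_1,\dots,y_r]$ have unit columns. Put
$$A:=\rho\,[a(y_1),\dots,a(y_r)],\qquad U:=[u(y_1),\dots,u(y_r)],\qquad S:=G^\top U,$$
$$\Gamma:=Y^\top Y,\qquad Q:=A^\top A,\qquad H:=U^\top U,\qquad M:=Y^\top U=A^\top S/\rho.$$
Let $\Pr_\Sigma$, with density $\varphi_\Sigma$, be the law of an $n\times r$ matrix with i.i.d. $\mathcal N(0,\Sigma)$ rows. The next lemma compares a combination of $S$ and $A$ with such a matrix, losing only a polynomial factor in probability.

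**Lemma 3.** *Let $L\ge\rho$, $\sigma_{\min}(Y)\ge1/L$ and $\xi\in[\rho^{-1/2},1]$. Let $\mathcal B(K,\Sigma)$ be a measurable family of sets with $\Pr_\Sigma(\mathcal B(K,\Sigma))\le Ce^{-\rho\xi^2}$. Outside an event of probability $L^Ce^{-\rho\xi^2}+Ce^{-c\rho}$, either $\sigma_{\min}(U)<1/L$ or the following holds. There are an upper triangular $K$ with positive diagonal and a $\Sigma$ with $H\preceq\Sigma\preceq(1+1/n)H$ such that*
$$Z:=S+AK\notin\mathcal B(K,\Sigma),$$
$$\|\Gamma^{-1/2}(M-\Gamma K)\Sigma^{-1/2}\|\le C\xi,\tag{12a}$$
$$\|\Sigma^{-1/2}(K^\top A^\top Z/\rho-\Sigma)\Sigma^{-1/2}\|\le C\xi,\tag{12b}$$
$$K^\top(Q/\rho+\Gamma)K=(1+O(\xi))\Sigma.\tag{12c}$$

*Proof.* **Step 1: a priori bounds.** Let $Y_\perp$ be an orthonormal basis of $\operatorname{range}(Y)^\perp$, and put $W:=Y_\perp^\top U$. Then $H=M^\top\Gamma^{-1}M+W^\top W$.

We claim that $W^\top W\succeq cH$ with probability at least $1-e^{-\rho}$. The range of $U$ is spanned by $r$ vertices of $\{u:\|G^\top u\|_\infty\le1\}$, so it is one of at most $3^{nr}$ subspaces determined by $G$. By rotation invariance, $\operatorname{range}(Y)$ may be taken uniformly random and independent of $G$. A $t$-net shows that a given subspace of dimension at most $r$ has a unit vector within distance $t$ of $\operatorname{range}(Y)$ with probability at most $(3/t)^r(Ct)^{\rho-r}$. A union bound with a small constant $t$ proves the claim.

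Let $\mathcal G$ be the event that this claim, (8), and $\sigma_{\min}(U)\ge1/L$ all hold. Note that $GA=\rho Y$, and that $\|a(y_i)\|_1$ and $\|u(y_i)\|$ are at most $\sqrt n\|G^\dagger\|$. Thus, on $\mathcal G$, all singular values of $A,U,W$ lie in $[L^{-C},L^C]$. The integrals below are restricted to this region and to $W^\top W\succeq cH$.

Let $T_A,T_U,T_W$ be the triangular QR factors of $A,U,W$, with positive diagonals. Define
$$K:=\sqrt\rho\,T_A^{-1}T_W,\qquad\text{so that}\qquad K^\top QK/\rho=H-M^\top\Gamma^{-1}M.\tag{13}$$
Obtain $\Sigma$ by rounding $(1+\frac1{2n})H$ entrywise to a grid of mesh $L^{-C}$. Then $\Sigma$ takes at most $L^C$ values and $H\preceq\Sigma\preceq(1+1/n)H$. Consequently $\varphi_H\le e^{r/2}\varphi_\Sigma$. Put $\mathcal E:=\Gamma^{-1/2}(M-\Gamma K)T_U^{-1}$.

**Step 2: the field.** Fix supports $\mathcal S_1,\dots,\mathcal S_r$ of size $\rho$, and signs on them. Let $b\in\mathbb R^{nr}$ list the entries of $A$ on the supports, which have the given signs, and the entries of $S$ off the supports, which lie in $(-1,1)$. Treat $(b,W)$ as free variables, and set
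$$U:=Y\Gamma^{-1}A^\top S/\rho+Y_\perp W,\qquad\Phi(b,W):=\big(GA-\rho Y,\ A_\perp^\top(G^\top U-S)\big).$$
Here $A_\perp$ is an orthonormal basis of $\operatorname{range}(A)^\perp$, chosen smoothly on local patches. Since $\rho Y^\top U=A^\top S$, the zeros of $\Phi$ are exactly the solutions of $GA=\rho Y$, $G^\top U=S$. Where $A$ and $U$ have rank $r$, the two components of $\Phi$ are independent and nondegenerate.

The map $(b,U)\mapsto(E_1,E_2):=(GA-\rho Y,\,G^\top U-S)$ has absolute Jacobian $J:=\prod_i\det(G_{\mathcal S_i})^2$. Replace $E_2$ by the pair $A_\perp^\top E_2$ and $E_3:=A^\top E_2-E_1^\top U=\rho Y^\top U-A^\top S$. At a zero this multiplies the Jacobian by $(\det Q)^{r/2}$. Eliminating $Y^\top U$ through $E_3=0$ then gives
$$|\det\Phi'|=J\,\big(\det Q/\det(\rho^2\Gamma)\big)^{r/2}\le L^CJ.\tag{14}$$

**Step 3: the density.** Put
$$P:=\rho YT_A^{-1},\quad\Theta:=Y\Gamma^{-1}MT_U^{-1},\quad T:=T_AKT_U^{-1},\quad\Delta:=P-\rho\,\Theta T^{-1}.$$
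Then $P^\top\Theta=T_A^{-\top}A^\top ST_U^{-1}$, and therefore
$$p_\Phi(0)=\frac{\exp\big(-\frac12[\|P\|_F^2+\|ST_U^{-1}\|_F^2-\|P^\top\Theta\|_F^2]\big)}{(2\pi)^{(\rho+n-r)r/2}(\det Q)^{\rho/2}(\det H)^{(n-r)/2}}.$$
By (13), $T^\top T=\rho(I-\Theta^\top\Theta)$, so $\rho(I-\Theta\Theta^\top)\Theta T^{-1}=\Theta T^\top$. Expanding squares gives
$$\|\Delta\|_F^2-\|\Theta^\top\Delta\|_F^2=\|P\|_F^2-\|P^\top\Theta\|_F^2-2\langle P^\top\Theta,T\rangle+\rho\|\Theta\|_F^2,$$
$$\|ZT_U^{-1}\|_F^2=\|ST_U^{-1}\|_F^2+2\langle P^\top\Theta,T\rangle+r\rho-\rho\|\Theta\|_F^2.$$
The bracket in $p_\Phi(0)$ is the sum of these two expressions minus $r\rho$. Step 1 gives $\|\Theta\|^2\le1-c$. Also $\|T\|\le\sqrt\rho$ and $\|\Delta T\|_F=\rho\|\mathcal E\|_F$. The first expression is therefore at least $c\rho\|\mathcal E\|_F^2$, and
$$p_\Phi(0)\le L^C\Big(\frac e{2\pi}\Big)^{\rho r/2}(\det Q)^{-\rho/2}\,\varphi_\Sigma(Z)\,e^{-c\rho\|\mathcal E\|_F^2}.\tag{15}$$

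**Step 4: the determinants.** Given $\Phi=0$, the matrix $G$ is the sum of a deterministic matrix of rank at most $2r$ and norm at most $L^C$, and a standard Gaussian matrix projected off $U$ on the left and off $A$ on the right. Hence there is a $\rho\times\rho$ standard Gaussian $G'$ with $\|G_{\mathcal S_i}\|\le L^C+\|G'\|$ and $\sigma_{l+2r}(G_{\mathcal S_i})\le\sigma_l(G')$.

The product of the largest $\rho-2r$ singular values of $G'$ is at most the sum of the absolute values of its minors of that order. There are at most $\rho^{4r}$ such minors. A Gaussian determinant of order $l$ has $2q$-th moment
$$\prod_{i\le l}i(i+2)\cdots(i+2q-2)\le(l!)^q(l+2q)^{q^2}.$$
Hölder's inequality and Stirling's formula yield
$$\mathbb E[J\mid\Phi=0]\le L^C(\rho/e)^{\rho r}.\tag{16}$$

**Step 5: change of variables.** In QR coordinates $W=OT_W$, one has $dW=\prod_i[T_W]_{ii}^{\rho-r-i}\,dO\,dT_W$. The frames $O$ have total volume at most $L^C(2\pi e/\rho)^{\rho r/2}$, and the bounds above do not depend on $O$. Substituting $T_W=T_AK/\sqrt\rho$, we may bound $dW$ by
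$$L^C(2\pi e/\rho^2)^{\rho r/2}(\det Q)^{\rho/2}(\det K)^\rho\,dK.\tag{17}$$

For fixed $K$, the map $b\mapsto Z$ is triangular, with Jacobian $(\det K)^\rho$. It is injective jointly over all supports and signs. Indeed, $Z_{ji}-\sum_{l<i}A_{jl}K_{li}$ has clip equal to $S_{ji}$ and soft threshold equal to $K_{ii}A_{ji}$, which recovers the columns in order.

In the product of (15), (16) and (17), the exponential constants and the powers of $\det Q$ cancel. Summing the Kac–Rice formula over supports and signs gives, for any family $\mathcal B$,
$$\mathbb E\big[e^{c\rho\|\mathcal E\|_F^2}\,\mathbf 1\{Z\in\mathcal B(K,\Sigma)\}\,\mathbf 1_{\mathcal G}\big]\le L^C\sum_\Sigma\int_{\|K\|\le L^C}\Pr\nolimits_\Sigma(\mathcal B(K,\Sigma))\,dK.\tag{18}$$

**Step 6: conclusion.** Apply (18) to the given family, and then to the whole space together with Markov's inequality. Outside the stated event, $Z\notin\mathcal B(K,\Sigma)$ and $\|\mathcal E\|\le C\xi$, which gives (12a). By (13),
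$$K^\top A^\top Z/\rho=H-(M-\Gamma K)^\top\Gamma^{-1}M,$$
$$K^\top(Q/\rho+\Gamma)K=H-M^\top\Gamma^{-1}M+K^\top\Gamma K.$$
Since $\|\Gamma^{-1/2}MT_U^{-1}\|\le1$ and $1/n\le\xi$, these give (12b) and (12c). ∎

From now on $\xi\in[\rho^{-1/2},c]$, and an event is called *likely* if it fails with probability at most $\rho^Ce^{-c\rho\xi^2}$. Lemma 3 is used with $L=\rho^3e^{c'\rho\xi^2}$, where $c'$ is small enough that its conclusion is likely.

Let $\overline\chi$ be the average of a function $\chi$ over the rows of $Z$. Let $\mathbb E\chi$ be its mean under $\mathcal N(0,\Sigma)$, with $(K,\Sigma)$ held fixed. Bernstein's inequality and Lemma 3 make the following implication likely, for any bounded number of functions:
$$\mathbb E|\chi|^q\le q!\,vw^q\ \text{ for all }q\ge2\quad\Longrightarrow\quad|\overline\chi-\mathbb E\chi|\le Cw(\xi\sqrt v+\xi^2).\tag{19}$$
Here $\chi,v,w$ may depend on $(K,\Sigma)$. One takes $\mathcal B(K,\Sigma)$ to be the set on which the implication fails.

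**Lemma 4.** *For fixed unit vectors $y,y'$, it is likely that*
$$\|u(y)\|^2=\tau^2+O(\xi),\qquad\langle y',u(y)\rangle=\kappa\langle y,y'\rangle+O(\xi).\tag{20}$$

*Proof.* Take $r=1$, noting that $\|u\|\ge\sqrt\rho/\|G\|\ge c$. Exactly $\rho$ entries of $Z$ exceed $1$ in modulus, so (19) gives $\Sigma=\tau^2+O(\xi)$. Since $\operatorname{soft}Z=KA$ and $\|A\|_1=\rho M$, it also gives $KM=\kappa^2+O(\xi)$. By (12a), $M-K=O(\xi)$. Hence $M=\langle y,u\rangle=\kappa+O(\xi)$. The component of $u$ orthogonal to $y$ has a uniformly distributed direction, and spherical concentration completes the proof. ∎

**Lemma 5.** *There is a constant $C_1$ such that, for unit vectors $y,y'$ at angle $\theta\in[\rho^{-3/2},\pi/2]$, the following is likely. Either $\|u(y)-u(y')\|\le C_1\xi^2$, or (5a)–(5c) hold with $C\xi\theta^{-1/3}$ in place of $\varepsilon$.*

*Proof.* Take $r=2$, and use primes for the quantities belonging to $y'$. Assume $\|u-u'\|>C_1\xi^2$. The implied constants below do not depend on $C_1$, which is chosen large.

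**Step 1: nondegeneracy.** By (20), $\|u+u'\|\ge\kappa/2$, so $u'\ne\pm u$. Given $\mathcal S$ and $G_{\mathcal S}$, the entries of $s$ off $\mathcal S$ are centered Gaussians conditioned to lie in $(-1,1)$. Thus, with probability at least $1-2nt$, all off-support entries of $s$ and $s'$ have modulus at most $1-t$.

On that event, $\|\alpha s+\alpha's'\|_\infty\ge t\max(|\alpha|,|\alpha'|)$ for all scalars $\alpha,\alpha'$. To see this, inspect an index in $\mathcal S\setminus\mathcal S'$ or $\mathcal S'\setminus\mathcal S$. If the supports coincide, their signs both agree somewhere and disagree somewhere, and the bound again follows. Taking $t=C\sqrt\rho/L$ excludes the alternative $\sigma_{\min}(U)<1/L$ in Lemma 3.

Write $(z_1,z_2)\sim\mathcal N(0,\Sigma)$ as in Lemma 1. Then $\eta=(1+O(1/n))\|u-u'\|$. Put
$$h:=\xi/\sqrt\eta\le C_1^{-1/2},$$
and note that $\xi\le Ch$.

Decompose $u'=\alpha u+w$ with $w\perp u$. Restricting $s'-\alpha s=G^\top w$ to $\mathcal S$ or $\mathcal S'$ gives $\sqrt\rho\,\big||\alpha|-1\big|\le\|G\|\|w\|$. Hence $\min_\pm\|u\pm u'\|\le C\|w\|$. Since $\|u+u'\|\ge\kappa/2$, it follows that $\nu\ge\|w\|\ge c\eta$.

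Let $\cos\hat\omega$ be the correlation of $z_1$ and $z_2$. Then $\hat\omega\le C\eta$ and $\sin\hat\omega\ge c\eta$. Therefore $\hat\omega\asymp\eta$ and $\hat\omega\le\pi-c$.

**Step 2: exchanged atoms.** Put $\beta:=K_{12}/K_{11}$ and $\zeta:=z_2-\beta\operatorname{soft}z_1$. On row $j$ of $Z$,
$$\operatorname{clip}z_1=s_j,\quad\operatorname{soft}z_1=K_{11}A_{j1},\quad\operatorname{clip}\zeta=s'_j,\quad\operatorname{soft}\zeta=K_{22}A_{j2}.$$
Let $I_1$ and $I_2$ indicate $|z_1|>1$ and $|\zeta|>1$. Put $p_{\rm out}:=\mathbb EI_1(1-I_2)$ and $p_{\rm in}:=\mathbb EI_2(1-I_1)$. Both empirical counterparts equal $k/n$, where $k:=|\mathcal S\setminus\mathcal S'|$. Since $\zeta=z_2$ when $I_1=0$, Lemma 1 gives $p_{\rm in}\asymp\eta$. Applying (19) to the two indicators, with $v$ equal to their means, yields
$$k/n=p_{\rm in}+O(h\eta),\qquad p_{\rm out}=p_{\rm in}+O(h\eta)\asymp\eta.\tag{21}$$

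**Step 3: $\beta=O(h)$.** First we show that $|\operatorname{clip}\zeta-\operatorname{clip}z_1|\le C\eta(1+\|g\|)$. If $\beta\le1$, this follows from $\operatorname{clip}(z_1-\beta\operatorname{soft}z_1)=\operatorname{clip}z_1$.

If $\beta>1$, the event $\{1<z_1<2,\ z_2<z_1\}$ has probability at least $c$ and forces $\zeta<1$. By (19), at least $cn$ rows then have $s_j=1>s'_j$. Their number is at most $k+\|s-s'\|^2/4\le Cn\eta$. Thus $\eta\ge c$, and the bound is trivial.

Now let $\psi:=z_2-z_1-\operatorname{clip}\zeta+\operatorname{clip}z_1$ and $f:=(-1,1)^\top$. The row values of $\psi$ form the vector $AKf$. By (12b), and by (19) with $v=1$ and $w=C\eta$,
$$\mathbb E[z_1\psi]=\delta(\Sigma_{12}-\Sigma_{11})+O(\xi\eta).$$
On the other hand, $\partial_1\psi=-I_1+\beta I_1(1-I_2)$ and $\partial_2\psi=I_2$. Gaussian integration by parts gives
$$\mathbb E[z_1\psi]=\Sigma_{11}(p_{\rm in}-p_{\rm out}+\beta p_{\rm out})+(\Sigma_{12}-\Sigma_{11})\,\mathbb EI_2.$$
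Here $\mathbb EI_2=\delta+O(\xi)$ by (19), and $|\Sigma_{12}-\Sigma_{11}|\le C\eta$. Comparing the two expressions and using (21) gives $\beta=O(h)$.

By (20), $M_{ii}=\kappa+O(\xi)$ and $\Sigma_{ii}=\tau^2+O(\xi)$. Applying (19) to $|\operatorname{soft}z_1|$ and $|\operatorname{soft}\zeta|$ gives $K_{ii}M_{ii}=\kappa^2+O(h)$. Hence $K=\kappa I+O(h)$.

**Step 4: averages near the threshold.** Consider the following functions of $(z_1,\zeta)$:
$$\chi_0:=I_1(1-I_2),\qquad\chi_1:=\frac{\operatorname{soft}z_1\,(\operatorname{clip}z_1-\operatorname{clip}\zeta)}{\eta^2},\qquad\chi_2:=\frac{\operatorname{soft}\zeta\,(\operatorname{clip}\zeta-\operatorname{clip}z_1)}{\eta^2}.$$
They vanish unless $1$ or $-1$ lies between $z_1$ and $\zeta$. In that case $|\operatorname{soft}z_1|\le\big||z_1|-1\big|\le|\zeta-z_1|$, and $|\beta|\le1/2$ gives $|\zeta-z_1|\le2|z_2-z_1|\le2\eta\|g\|$. Therefore
$$0\le\chi_i\le C(1+\|g\|)^2\,\mathbf 1\{\,||z_1|-1|\le2\eta\|g\|\,\}.$$
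By (9) and (19), $\overline{\chi_i}=\mathbb E\chi_i+O(h\eta)$.

Next, the log-density of $(z_1,\zeta)$ has $\beta$-derivative $-g_2\operatorname{soft}z_1/\nu$. This is $O(\|g\|^2)$ on the support of $\chi_i$. By (9), moving $\beta$ to zero changes $\mathbb E\chi_i$ by $O(h\eta)$.

For $i=0$, this and (21) give $\Pr(|z_2|>1)-\Pr(|z_1|>1)=O(h\eta)$. Hence $\Sigma_{22}-\Sigma_{11}=O(h\eta)$. Because $\|\Omega(\hat\omega)^{-1/2}\|\le C/\eta$, we conclude that
$$\Sigma=(1+O(h))\,\tau^2\Omega(\hat\omega).\tag{22}$$

Along the segment between the two covariances in (22), the log-density has derivative $O(h(1+\|g\|^2))$. By (9), this second deformation also changes $\mathbb E\chi_i$ by $O(h\eta)$.

Put $D_1:=M_{11}-M_{12}$ and $D_2:=M_{22}-M_{21}$, so that $\eta^2\overline{\chi_i}=\delta K_{ii}D_i$. Using (10), we obtain
$$k/\rho=(1+O(h))\,p(\hat\omega),\qquad D_i=(1+O(h))\,\kappa F(\hat\omega)\quad(i=1,2).\tag{23}$$

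**Step 5: the angle.** We have $Mf=(-D_1,D_2)^\top$. Testing (12a) against $f$ on the right, and against $f$ or $\mathbf 1=(1,1)^\top$ on the left, gives
$$D_1+D_2=(1-\cos\theta)\,f^\top Kf+O(\xi\theta\eta),$$
$$D_2-D_1=(1+\cos\theta)\,\mathbf 1^\top Kf+O(\xi\eta).$$
Note that $f^\top Kf=2\kappa+O(h)$ and $\xi\theta\eta\le h(\theta^2+\eta^3)$. The first equation and (23) thus yield $F(\hat\omega)=(1+O(h))(1-\cos\theta)$. By Lemma 2, $\hat\omega=(1+O(h))\omega$. In particular, $h\asymp\xi\theta^{-1/3}$.

It follows that (22) holds with $\omega$ in place of $\hat\omega$. By the same deformation of the covariance, so does (23). This proves (5b) and (5c).

The second equation and (23) give $\mathbf 1^\top Kf=O(h\eta)$. The vectors $\mathbf 1$ and $f$ are eigenvectors of $\Omega(\omega)$, with eigenvalues of orders $1$ and $\eta^2$. Hence $\Omega(\omega)^{1/2}K\,\Omega(\omega)^{-1/2}=\kappa I+O(h)$. Now (12c) gives $Q/\rho+\Gamma=(1+O(h))\Lambda\Omega(\omega)$. Since $\Gamma=\Omega(\theta)$, (11) turns this into (5a). ∎

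### B. Main proofs

**Proof of Theorem 1.** Set $\xi=c_2\varepsilon\theta^{1/3}$ with $c_2$ small. The claim is vacuous unless $\xi\ge\rho^{-1/2}$, and then $\theta\ge\rho^{-3/2}$. Call a pair *collapsed* if it satisfies the first alternative of Lemma 5. It suffices to exclude collapse of $(y,y')$.

Put $\theta_i:=2^i\theta$ for $0\le i\le i_*$, where $\theta_{i_*}\in(\pi/4,\pi/2]$. Let $y_i$ lie at angle $\theta_i$ from $y$ along the great circle through $y_0=y'$. Apply Lemmata 4 and 5, with the same $\xi$, to the $O(\log\rho)$ pairs $(y,y_i)$ and $(y_i,y_{i+1})$. Each of these has angle $\theta_i$.

Given any constant $c_3>0$, a small enough $c_2$ ensures that the dual vectors of each pair are at distance at most $c_3\ell(\theta_i)$ if it is collapsed, and $(1\pm c_3)\ell(\theta_i)$ otherwise. If $(y,y_i)$ is collapsed, the triangle inequality and Lemma 2 give, for small $c_3$,
$$\|u(y)-u(y_{i+1})\|\le(1+2c_3)\,\ell(\theta_i)<(1-c_3)\,\ell(\theta_{i+1}).$$
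So $(y,y_{i+1})$ is collapsed as well. Collapse of $(y,y')$ would therefore propagate to $(y,y_{i_*})$. But (20) gives
$$\langle y,u(y)-u(y_{i_*})\rangle=\kappa(1-\cos\theta_{i_*})+O(\xi)\ge c,$$
a contradiction. ∎

**Proof of Proposition 1.** Fix a unit vector $y$, and write $a,u,\mathcal S$ for its code, dual vector and support. We first show that $\mathbb E\|G_{\mathcal S}^{-1}\|_F^2\le C\rho$.

Use the field of Lemma 3 with $r=1$. Given $\Phi=0$, and in suitable orthonormal bases starting with $a/\|a\|$ and $u/\|u\|$,
$$G_{\mathcal S}=\begin{bmatrix}\alpha_0&\alpha_2e_1^\top\\ \alpha_1e_1&G'\end{bmatrix},\qquad\alpha_0=\frac{\|a\|_1}{\|a\|\|u\|},\quad|\alpha_1|\le\frac1{\|a\|},\quad|\alpha_2|\le\frac{\sqrt\rho}{\|u\|},$$
where $G'$ is standard Gaussian. A Gaussian determinant of order $l$ has second moment $l!$. Cofactor expansion therefore gives the conditional means
$$\mathbb E\det(G_{\mathcal S})^2=\alpha_0^2(\rho-1)!+\alpha_1^2\alpha_2^2(\rho-2)!,$$
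$$\mathbb E\|\operatorname{adj}G_{\mathcal S}\|_F^2=\big(1+\alpha_1^2+\alpha_2^2+(\rho-1)\alpha_0^2\big)(\rho-1)!+(\rho-2)\alpha_1^2\alpha_2^2(\rho-2)!.$$

By the equality in (14), the weighted Kac–Rice formula and monotone convergence, $\mathbb E\|G_{\mathcal S}^{-1}\|_F^2$ is the expected ratio of the second mean to the first. Since $\|a\|_1\ge\|a\|\ge1/\|G\|$, that ratio is at most
$$\rho+\frac{1+\alpha_1^2+\alpha_2^2}{\alpha_0^2}\le2\rho+\|u\|^2(1+\|G\|^2).$$
Recall that $\|u\|\le\sqrt n\|G^\dagger\|$. For $t\ge1$, the probability that $\|G^\dagger\|\ge et\sqrt n/(n-\rho+1)$ is at most $t^{-(n-\rho+1)}$ [13, Prop. 10.4]. Hence $\mathbb E\|G^\dagger\|^4\le C/\rho^2$, and Cauchy–Schwarz proves the claim.

The derivative of $a(\cdot)$ at $y$ is $G_{\mathcal S}^{-1}$, padded with zero rows. By rotation invariance, its mean square in any unit direction orthogonal to $y$ is at most $C\rho/(\rho-1)$. Integrating along a great circle gives $\mathbb E\|a(y)-a(y')\|^2\le C\theta^2$. The general case follows from homogeneity and $\mathbb E\|a(y)\|^2\le n\,\mathbb E\|G^\dagger\|^2\le C$. ∎

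**Proof of Theorem 2.** First let $t_1=0$, and let $t_2,\dots,t_r$ be linearly independent. Let $y_i$ be $y+\theta Et_i$ normalized to unit length. Normalization changes each code by a relative $O(\theta^2)$, which is negligible. The pairwise angles are $(1+o(1))\theta\|t_i-t_l\|$, and $\sigma_{\min}(Y)\asymp\theta$. All estimates below hold with probability tending to one.

Let $D$ have columns $e_1$ and $(e_i-e_1)/(\gamma\theta^{2/3})$ for $i\ge2$. Apply Theorem 1 to all pairs, with $\varepsilon\to0$ slowly. By polarization, both $D^\top HD/\tau^2$ and $D^\top(Q/\rho+\Gamma)D/\Lambda$ converge to $\operatorname{diag}(1,\Xi)$, where
$$\Xi_{il}=\tfrac12\big(\|t_i\|^{4/3}+\|t_l\|^{4/3}-\|t_i-t_l\|^{4/3}\big).$$
This matrix is positive definite for distinct nonzero points [14]. Hence Lemma 3 applies with $L=\rho^3$ and $\xi=\rho^{-1/4}$, and (12c) gives $K^\top\Sigma K=(1+o(1))\kappa^2\Sigma$.

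Write $\Sigma=T^\top T$ with $T$ upper triangular. Then $TKT^{-1}/\kappa$ is triangular with positive diagonal and asymptotically orthogonal, so it tends to $I$. Also $\|AT^{-1}\|=O(\sqrt\rho)$. For fixed $\lambda\in\mathbb R^{r-1}$, the vector $w:=D(0,\lambda^\top)^\top$ has $\|Tw\|=O(1)$. Consequently
$$\|\kappa Aw-(Zw-Sw)\|=\|A(\kappa I-K)w\|=o(\sqrt\rho).$$

The entries of $w$ sum to zero, so $Sw$ vanishes on every constant row of $S$. By (5b), (5c) and (8), all but $o(\rho)$ rows indexed by $\mathcal S(y)$ are constant. Thus $\kappa[Aw]_j-[Zw]_j\to0$ in probability.

Under $\mathcal N(0,\Sigma)$, the covariance of $(z_1,w^\top z)/\tau$ tends to $\operatorname{diag}(1,\lambda^\top\Xi\lambda)$. Apply (19) to the real and imaginary parts of $\mathbf 1\{|z_1|>1\}\exp(\mathrm i\,w^\top z/\tau)$. It follows that
$$\mathbb E\exp\big(\mathrm i\,[Aw]_j/\sqrt\Lambda\big)\to\exp(-\lambda^\top\Xi\lambda/2),$$
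which is the claimed convergence.

Arbitrary points can be approximated by linearly independent ones after adding $r$ columns to $E$. By Theorem 1, the mean square of $\mathcal X_\rho(t)-\mathcal X_\rho(t')$ over $j$ is at most $2\|t-t'\|^{4/3}$ with probability tending to one. The convergence therefore extends to all finite sets. ∎

**Proof of Corollary 1.** The map $a(\cdot)$ is odd, and $\omega(\pi-\theta)=\pi-\omega(\theta)$. Hence (5a) extends to obtuse angles, with $\pi-\theta$ in the probability bound. Evaluate it on the vector $(\|v_i\|,-\|v_j\|)^\top$, use (2), and take a union bound over pairs, noting that $\rho\le N$. ∎
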